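\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Selfish Social Learning in Multi Agent Multi Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Collaborative algorithms for the Multi Armed Bandit (MAB) problem divide exploration among $n$ agents and presume that each agent does its share. We ask what is achievable when each agent instead minimizes its own regret, and nobody can verify which arms it plays or what it earns. Our setting builds on the awareness sets of Sankararaman, Ganesh and Shakkottai: an agent may play any arm that has ever been recommended to it, and no other.

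We give a recommendation algorithm that does not know the prior, makes no payments and never punishes. Each agent sends at most one report, and reporting truthfully is a best response. For every prior on $K$ arms and in every Nash equilibrium with truthful reports, the Bayesian regret of every agent over $T$ rounds is
$\widetilde O\big(1+\min\{\sqrt{KT/n},\,K/(n\eps)\}\big)$,
where $\eps$ is a lower bound on the arm-gap that the algorithm need not know. Up to logarithmic factors, this is the optimal rate for obedient agents that pool all their samples. The algorithm hides the latest discovery in random lists of doubling size, so that searching a list is profitable and each search makes the next one profitable.

Control of the initial arms is essential. If agents start from arms fixed in advance, as in the existing gossip algorithms with $K\geq 2n$, then for some prior every equilibrium of every protocol has linear regret at all horizons up to $K/8$.
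\end{abstract}

\section{Introduction}

Sankararaman, Ganesh and Shakkottai \cite{SGS} showed that $n$ agents facing the same $K$ armed bandit can divide their regret by almost $n$, when $K\ge n$, by recommending arms to one another. Each agent is responsible for about $K/n$ arms, and the best arm travels from its owner to everybody else. Later work removed the need to know the arm-gap \cite{GosInE}, reached the optimal asymptotic constant \cite{NGR} and nearly the minimax rate \cite{AAA}, and tolerated malicious agents \cite{VSS1,VSS2}.

The declared objective of an agent in these models is to minimize its own regret, but the algorithms ask for something else. An agent that already has a decent arm must keep testing its other arms. Each of them is the best arm with probability about $1/K$, and nearly all the benefit of a discovery goes to other agents. If the agent stops testing, nobody can tell. Our objective is to determine whether the gain from social learning survives when agents really do minimize their own regret.

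\subsection{Model Overview}

There are $n$ agents, each of whom plays for $T$ rounds. The arm means are drawn from an arbitrary prior that the agents know. Plays and rewards are private, and messages about them cannot be verified. A coordinator, whose job can be handed to the agents themselves, receives messages and sends out arm-ids.

We take one feature of the algorithm of \cite{SGS} and make it part of the model: an agent can only play arms that it is \emph{aware} of, and it becomes aware of an arm when the arm is recommended to it. Awareness is never lost. An agent that has heard of one acceptable arm can therefore play it forever, and ignore every later suggestion. We do not prescribe how agents choose among their arms. We only assume that their choices form a Nash equilibrium.

\subsection{Model Motivations}

The first example in \cite{SGS} is a group of people looking for the best restaurant in a city. A diner cannot visit a restaurant she has never heard of. She also cannot be made to visit one, and her account of a meal cannot be checked. A recommendation service with a large catalogue is in a similar position. It decides which items a user encounters, but the user decides what to consume and is free to return to an old favourite. In both cases $K$ may far exceed $n$, so most arms will be tried voluntarily or not at all.

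\subsection{Main Result}

We show that selfishness costs only logarithmic factors in this model. Under our algorithm, for all $n$, $K$ and $T$ and for every prior, each agent has regret
\[
\widetilde O\left(1+\min\left\{\sqrt{\frac{KT}{n}},\ \frac{K}{n\eps}\right\}\right)
\]
in \emph{every} Nash equilibrium with truthful reports (Theorem \ref{thm:main}). Here $\eps$ is any lower bound on the arm-gap, and $\widetilde O$ hides a power of $\log(nKT)$ that does not depend on the prior. Such equilibria always exist, since no agent can influence what it is told.

The main idea is to make an agent uncertain whether a list of arms is random or contains the best arm. A first group of agents finds the best arm with probability about $n/K$. Whatever they find is hidden in short random lists, which a second group then has reason to search. Half of the lists are purely random, and searching these doubles the chance of a discovery. That is enough to justify lists twice as long for a third group. After $O(\log K)$ steps the lists cover all the arms.

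The analysis cannot use a description of equilibrium play, since none is available for a general prior. Instead we prove that \emph{any} Bayes-optimal agent with $M$ arms collects evidence certifying a nearly best one, except with a probability proportional to $M$ (Theorem \ref{thm:single}). This single-agent result may be of independent interest.

\subsection{Comparison with Benchmark Systems}
\label{sec:benchmarks}

\noindent\textbf{1. No Communication Regime} - An isolated agent that is aware of all arms has worst-case regret of order $\min\{T,\sqrt{KT}\}$.

\medskip
\noindent\textbf{2. Full Interaction with Obedient Agents} - A single learner making $nT$ plays can simulate any protocol. By the lower bound of \cite{ACFS}, there is a prior under which the average regret per agent is $\Omega(\min\{T,\sqrt{KT/n}\})$. For $K\le nT$ that prior has gap $\eps$ of order $\sqrt{K/(nT)}$, so the bound also reads $\Omega(K/(n\eps))$. Our algorithm matches both forms up to logarithmic factors.

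\medskip
\noindent\textbf{3. Selfish Agents with Fixed Initial Arms} - Suppose the arms are divided among the agents in a fixed way, as in \cite{SGS,GosInE,NGR}, or that everybody is aware of all arms. For $K=2n$ and $T=\lfloor K/8\rfloor$, there is a prior under which every equilibrium of every protocol has regret $\Omega(n)$ (Proposition \ref{prop:fixed}). Our algorithm has regret polylogarithmic in $n$ on the same prior.

\medskip
\noindent\textbf{4. Selfish Agents with Verifiable Data} - Barnea, Schlisselberg and Mansour \cite{BSM} sustain the cooperative rate in one equilibrium, by excluding agents who deviate. They need no restriction on awareness, but plays and rewards must be verifiable. We restrict awareness and verify nothing. To our knowledge, no earlier result gives the cooperative rate for every prior when long-lived selfish agents play in private.

\medskip
\noindent\textbf{Organization of the Paper} - Section \ref{sec:setting} defines the model and Section \ref{sec:algo} the algorithm. The results are stated in Section \ref{sec:main} and the argument is outlined in Section \ref{sec:sketch}. Related work and open problems follow. Appendices \ref{app:analysis}--\ref{app:bounds} contain complete proofs.

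\section{Problem Setting}
\label{sec:setting}

There are $n\geq1$ agents, $K\geq 2$ arms and $T\geq1$ rounds. The vector of means $\mu\in[0,1]^K$ is drawn once from a prior $\pi$, and a play of arm $a$ yields an independent Bernoulli($\mu_a$) reward. Let $a^*$ be the best arm, with ties broken by index, and let $\mu^*=\mu_{a^*}$. We let $\eps\in[0,1]$ be any number such that, almost surely, $\mu_a\leq\mu^*-\eps$ for all $a\neq a^*$. The value $\eps=0$ is always allowed, with the convention $1/0=\infty$.

\subsection{System Model}

\noindent\textbf{Awareness} - Before each round the coordinator may privately send each agent a set of arm-ids. It must send every agent at least one before round $1$. The awareness set $A_i(t)$ consists of all arms sent to agent $i$ before it plays in round $t$.

\medskip
\noindent\textbf{Agent's Actions} - In round $t$, agent $i$ plays an arm $I_i(t)\in A_i(t)$ of its choice and observes the reward. Nobody else observes either. After the round, the coordinator may ask the agent for a report, and the agent may answer anything. A strategy thus consists of a \emph{playing rule} and a \emph{reporting rule}. Both may depend on the agent's history and on private randomness.

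\medskip
\noindent\textbf{Technical Setup} - Each agent has a \emph{tape}, which lists for every arm the rewards of its successive plays of that arm. Given $\mu$, all entries are independent. The random choices of the coordinator and of the different agents are independent of one another, of $\mu$ and of the tapes.

\subsection{Performance Metric}

The regret of agent $i$ is
\[
R_i=\E\sum_{t=1}^T\big(\mu^*-\mu_{I_i(t)}\big),
\]
where the expectation includes the draw of $\mu$. A strategy profile is a \emph{Nash equilibrium} if no agent can reduce its own regret by changing its strategy. We call an equilibrium \emph{sincere} if all reports are truthful. Deviations from a sincere equilibrium may of course include false reports.

\subsection{Model Assumptions}

The agents know $\pi$ and the coordinator's algorithm. The coordinator knows only $n$, $K$ and $T$. The prior is unrestricted: arms may be correlated, and some may be known to be good or be very likely bad. Unlike \cite{SGS}, we use synchronous rounds, a known horizon and messages with designated recipients.

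\section{Algorithm}
\label{sec:algo}

\subsection{Notation}

Let
\[
\lambda=\lceil\log_2(2nKT)\rceil,\qquad \rho(s)=2\sqrt{\lambda/s},\qquad m=\lfloor n/(4\lambda^2)\rfloor .
\]
We write $x\lesssim y$ if $x\leq\lambda^c y$ for an absolute constant $c$. Since $\lambda\geq2$, this absorbs constant factors.

Let $\hat\mu_{i,a,s}$ be the average of the first $s$ rewards that agent $i$ obtains from arm $a$. The \emph{score} of agent $i$ after round $t$ is its best lower confidence bound so far,
\[
\ell_i(t)=\max\big\{\hat\mu_{i,a,s}-\rho(s):\ \text{agent $i$ has played $a$ at least $s\geq1$ times by round $t$}\big\},
\]
with $\ell_i(0)=-\infty$. The score is non-decreasing in $t$. A truthful report consists of the score and an arm attaining it. A missing or malformed report is read as arm $1$ with score $0$, and ties are broken by index.

\subsection{Algorithm Description}

The main case is $64\lambda\leq m<K$. Let $J$ be the least integer with $2^J\geq16\lambda K/m$. Then
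\begin{equation}
\label{eq:J}
2^J<32\lambda K/m\leq K/2,\qquad J+1\leq\lambda .
\end{equation}
Time is divided into epochs $e=1,2,\dots$. Epoch $e$ consists of stages $0,1,\dots,J$, each lasting $2^e$ rounds. Every epoch that begins by round $T$ has $2^e\leq2T$, so there are at most $\lambda$ of them.

\medskip
\noindent\textbf{Teams} - The coordinator runs two independent copies of the procedure below, on two disjoint teams. Each team has a \emph{leader}, initially arm $1$, and a \emph{level}, initially $0$. We write $L_e$ for the level during epoch $e$. An agent reports at most once and then \emph{retires}. From the moment it retires, it is told the current leader of the \emph{other} team and nothing else. Each team has at most $\lambda^2m$ holders and $\lambda^2m$ scouts, described next. Any remaining agents join either team and are retired from the start.

\medskip
\noindent\textbf{Holders} - For each $e\leq\lambda$ there are $m$ \emph{slots} of class $e$. Each slot carries an independent uniformly random arm and has $e$ holders, numbered $1,\dots,e$. Until it retires, a holder is aware only of the arm of its slot. All slots are initially open. At the end of stage $0$ of epoch $e$, holder number $e$ of every open slot of class at least $e$ reports. If its score is below $L_e-2\rho(2^e)$, the slot is closed and all its holders retire. Let $(c_0,v_0)$ be the arm and score of the highest-scoring report just received from a slot of class exactly $e$, or $(1,0)$ if there is none.

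\medskip
\noindent\textbf{Scouts} - For each $e\leq\lambda$ and $1\leq j\leq J$ there is a committee of $m$ scouts. Until it retires, a scout is told its own team's leader at the start of every epoch. At the start of stage $j$ of epoch $e$, each scout of committee $(e,j)$ receives a \emph{menu} of $2^j$ arms, drawn independently as follows. A fair coin decides whether the \emph{anchor} is the arm $c_{j-1}$ or a uniformly random arm. Then $2^j-1$ other arms are added uniformly without replacement. The scout sees only the resulting unordered set. At the end of the stage the committee reports, and $(c_j,v_j)$ is the report with the highest score. If $v_J>L_e$, then $c_J$ and $v_J$ become the leader and the level for the next epoch.

\medskip
\noindent\textbf{Small Populations} - If $m<64\lambda$, every agent is sent all arms before round $1$.

\medskip
\noindent\textbf{Large Populations} - If $m\geq\max\{64\lambda,K\}$, no scouts are needed. In each team, every arm is given to $\lambda$ groups of $r=\lfloor n/(2\lambda K)\rfloor$ holders. After round $2^u-1$, the members of group $u$ of each open arm report their total rewards and retire. This gives an average of $s_u=r(2^u-1)$ samples for each open arm. The arm with the highest average becomes the leader. Arms more than $2\rho(s_u)$ below it are closed, and their holders retire.

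\subsection{Algorithm PseudoCode}

\begin{algorithm}[H]
\caption{Recommendations for one team, in the main case}
\begin{algorithmic}[1]
\State Set leader $\gets 1$ and $L\gets0$. Send each slot's random arm to its holders.
\For{$e=1,2,\dots$ until round $T$}
\State Announce the leader to this team's unretired scouts and the other team's retired agents.
\State Wait $2^e$ rounds. \Comment{Stage $0$}
\For{each open slot of class at least $e$}
\State Read the report of holder $e$. Close the slot if the score is below $L-2\rho(2^e)$.
\EndFor
\State $(c_0,v_0)\gets$ the best of these reports from slots of class $e$
\For{$j=1,\dots,J$}
\State Send each scout of committee $(e,j)$ a menu, anchored at $c_{j-1}$ or at a random arm.
\State Wait $2^e$ rounds. \Comment{Stage $j$}
\State $(c_j,v_j)\gets$ the best report of the committee
\EndFor
\State If $v_J>L$, set leader $\gets c_J$ and $L\gets v_J$.
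\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Remarks on the Algorithm}

An agent sends at most one message, which can be encoded in $O(\log(KT))$ bits. It receives $\widetilde O(\lceil K/n\rceil)$ arm-ids in total, comparable to the awareness sets of \cite{SGS}. Holders have no choice until they retire, but the slots carry fewer than $n$ arms altogether. When $K\gg n$, almost every arm is therefore explored only by agents who are free to play the leader instead.

\section{Main Result}
\label{sec:main}

\begin{theorem}
\label{thm:main}
There is an absolute constant $c$ such that the following hold for all $n$, $K$, $T$ and every prior $\pi$.
\begin{enumerate}
\item No agent's plays or reports affect the messages that it receives, and a sincere equilibrium exists.
\item In every sincere equilibrium, every agent $i$ satisfies
\begin{equation}
\label{eq:main}
R_i\leq\lambda^c\left(1+\min\left\{\sqrt{\frac{KT}{n}},\ \frac{K}{n\eps}\right\}\right).
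\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
For $K=n$ the bound is $\widetilde O(1/\eps)$. The corresponding guarantee in \cite{SGS} is $\widetilde O(1/\eps+1/\eps^2)$, for obedient agents that know $\eps$. That guarantee holds on each instance and has smaller logarithmic factors. Ours is an average over the prior, which is the quantity that the agents optimize.
\end{remark}

\begin{remark}
Some condition on reports is unavoidable, since under any protocol there is an equilibrium in which all agents send meaningless messages. Theorem \ref{thm:main} asks only that an agent tell the truth when lying gains it nothing. If the coordinator can read the requested statistics itself, then (\ref{eq:main}) holds in every Nash equilibrium.
\end{remark}

\begin{remark}
The coordinator can be replaced by selfish agents. It acts at no more than $\lambda^2+1$ moments. For each team and each such moment, set aside one agent, aware of all arms, as a moderator. It receives the reports and the team's state, performs the step, and passes the state to its successor. The two moderators on duty exchange their lists of retired agents, which serve only for addressing. Moderators are told the other team's leaders throughout, and unscheduled messages are ignored. Nothing a moderator sends affects what it later receives, so performing its step is a best response. Theorem \ref{thm:main} then holds with this duty included in the meaning of sincere.
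\end{remark}

\subsection{Discussion}

The algorithm starts some agents with a single random arm. The next proposition shows that no amount of communication can compensate for a fixed initialization.

\begin{proposition}
\label{prop:fixed}
Let $1\le T\leq K/8$. Suppose there is a fixed set $S$ of at most $K/2$ arms such that every agent is aware of an arm of $S$ in round $1$. Then there is a prior with gap $1/2$ under which, for every communication protocol and every Nash equilibrium, every agent has regret $T/2$.
\end{proposition}

The hypothesis holds if all agents are aware of all arms. It also holds for every deterministic initialization with $K\geq2n$. Limited awareness was introduced in \cite{SGS} to stop poor arms from spreading. Theorem \ref{thm:main} and Proposition \ref{prop:fixed} show that it also decides whether selfish agents can learn together.

\subsection{Algorithm Intuition and Challenges in Analysis}

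We first describe the mechanism informally, ignoring logarithms. Suppose half the arms are known to have mean $1/2$. The others have mean $1/4$, except for one unknown arm of mean $3/4$. Testing an unknown arm costs a constant. If news is expected in $W$ rounds, a test is worthwhile when the arm is the best one with probability at least $1/W$. A random arm is the best with probability $1/K$, so random suggestions are ignored unless $W\geq K$. We want the search to finish when $W$ is about $K/n$.

\medskip
\noindent\textbf{Doubling the menus} - The holders find the best arm with probability $m/K$. Suppose stage $j-1$ finds it with probability about $m2^{j-1}/K$. Then each arm on a menu of stage $j$ is the best with probability about $m/K$, so searching is worthwhile once $W\geq K/m$. The committee thereby tests about $m2^j$ random arms, which continues the induction.

\medskip
\noindent\textbf{Unknown behaviour} - For a general prior we do not know which arms a scout will test, or when. It may skip most of its menu, or spend the whole stage preparing for later rounds.

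\medskip
\noindent\textbf{Rare events} - In early stages the menu contains the best arm only with probability about $n/K$. An optimal agent with $M$ arms has expected regret $\widetilde O(\sqrt{MT})$ against them, but this is too weak to control its behaviour on so rare an event. We need a failure probability proportional to $M$, so that it cancels the factor $2^j$ in the chance of a discovery.

\section{Proof Sketch}
\label{sec:sketch}

Because retired agents listen only to the other team, each agent faces a decision problem in which the messages are exogenous (Lemma \ref{lem:nofeedback}). In equilibrium it solves this problem optimally. Its regret is thus at most that of playing the announced leaders, and it suffices to show that the leaders improve quickly.

\subsection{Single-Agent Analysis}

Consider an optimal agent whose score stays well below its best available mean throughout a stage. We compare it with an agent that first pauses to estimate this mean, and then resumes the same strategy with a delay. The delay loses no information, so the estimate is cheap. The second agent can recognize that the score is lagging and switch to the upper confidence bound (UCB) rule. Since this deviation cannot be profitable, the probability of lagging halves in each of $\lambda$ blocks of the stage, until it reaches a floor proportional to $M$.

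\subsection{Population Analysis}

A menu anchored at $a$ has the same law as a uniformly random menu conditioned to contain $a$. Fix the instance and the past. If some anchor makes a scout succeed with probability $1/2$, then the scout succeeds on a random menu with probability at least $2^{j-1}/K$. If no anchor does, then the scout tends to fail even when a good arm is planted, and the single-agent result says this is unlikely. Applying this alternative to each stage gives a tail bound for the next leader (Lemma \ref{lem:epoch}). A recursion over epochs completes the proof.

\section{Related Work}

The gossip algorithms of \cite{SGS,GosInE,NGR} and the limited communication algorithm of \cite{AAA} assume obedience. Vial, Shakkottai and Srikant \cite{VSS1,VSS2} allow malicious agents, but the honest agents still explore as instructed.

Free-riding by long-lived agents is the subject of strategic experimentation \cite{BH,KRC}; see also \cite{JKL}. When plays are observable, threats can restore efficiency in some environments \cite{HKR}, and so can private payoffs combined with cheap talk \cite{HRS}. Hidden effort leads to delay \cite{BoH}. The closest regret guarantee is that of \cite{BSM}, compared with ours in Section \ref{sec:benchmarks}.

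Concealing exploration among profitable recommendations is due to Kremer, Mansour and Perry \cite{KMP}, and was developed in \cite{CH,MSS,SS}. In particular, growing the probability of exploration geometrically from a small seed is an idea from this literature. Its agents act once, and its algorithms and constants depend on the prior. The first-explorer argument behind Proposition \ref{prop:fixed} is also familiar there. Dependence on the prior has been relaxed through behavioural assumptions \cite{IMSW} or approximate equilibrium \cite{RBR}, and \cite{BCS} studies agents that each control one episode. Our agents live for the whole horizon and gather private data, and we never show that they follow any recommendation.

Planting known solutions in a search task resembles the ringers of Golle and Mironov \cite{GM}. Ringers serve to catch shirkers, whereas our planted arm is itself the reward. Serving each half of a population from the other half's reports is borrowed from random sampling auctions \cite{GHW} and impartial selection \cite{AFPT}. The routines in Appendix \ref{app:bounds} are standard.

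\section{Conclusion and Open Problems}

Selfish agents with private plays can learn as fast as obedient ones, up to logarithmic factors, if they discover arms through suitably designed recommendations. Several questions remain. Our power of $\log(nKT)$ is too large for practical use, and we do not know how much of it is necessary. Our messages have designated recipients, and it would be interesting to obtain the same guarantee from the anonymous asynchronous gossip of \cite{SGS}. Finally, we consider only unilateral deviations. Two scouts who compare menus may identify the planted arm, so resisting coalitions needs a further idea.

\appendix

\section{Analysis of the Algorithm}
\label{app:analysis}

Put $\delta=2^{-\lambda}\leq1/T$ and $\beta=K/n$. Call a tape \emph{accurate} if, for every arm $a$ and every $s\leq T$, the average of its first $s$ entries for $a$ is within $\rho(s)$ of $\mu_a$. The event \textbf{Good} is that all $n$ tapes are accurate. By Lemma \ref{lem:hoeffding} it fails with probability at most $\delta^2$. On Good, a truthfully reported arm has mean at least the reported score.

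We say that an agent's messages are \emph{exogenous} if they are a function of $\mu$ and of randomness other than its own tape and private coins, and this function does not depend on its strategy.

\begin{lemma}
\label{lem:nofeedback}
For any strategies of the other agents, the messages to agent $i$ are exogenous. Moreover, a sincere equilibrium exists.
\end{lemma}

\begin{proof}
An agent that reports has so far heard only from its own team's procedure. By induction over the rounds, the leaders, levels, closures and menus of a team therefore do not depend on the members of the other team. Nor do they depend on a member who has not yet reported. Until it retires, agent $i$ receives only such quantities from its own team. It retires either at its scheduled report or at an earlier closure, and it influences neither time. Afterwards it receives only the other team's leaders. This proves the first claim.

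Now fix all reports to be truthful. Each agent has finitely many pure playing rules, so Nash's theorem gives a mixed equilibrium of the resulting game. By the first claim, the regret of a playing rule does not depend on the reporting rule used with it. Hence this is also an equilibrium when false reports are allowed.
\end{proof}

This proves part 1 of Theorem \ref{thm:main}. From now on, fix a sincere equilibrium. Each agent's playing rule is then optimal for its exogenous messages. We first treat the main case, in which $1\lesssim\beta$ and $K/m\lesssim\beta$.

For either team, define $G_e=\mu^*-L_e$ on Good and $G_e=1$ otherwise. Then $G_e\in[0,1]$ is non-increasing in $e$, and the leader of epoch $e$ has mean at least $\mu^*-G_e$.

For an agent that is never aware of more than $M$ arms, let $\tau$ be the number of rounds in which it is unaware of $a^*$. Its \emph{effective horizon} is
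\begin{equation}
\label{eq:h}
h=\min\{T,\ \tau+17\lambda M/\eps^2\}.
\end{equation}
For a scout of stage $j$ we take $M=2^j+2\lambda$, so that $M\lesssim2^j\lesssim\beta$. Let $H\leq T$ be the largest value of $\E h$ among the scouts of both teams.

\begin{lemma}
\label{lem:epoch}
There is a number $V$, with $1\leq V\lesssim\beta$, such that for either team, every completed epoch $e$ and every $\Delta\in(0,1]$,
\[
\P[G_{e+1}>\lambda\Delta]\leq V\left(\frac{H+W}{W^2\Delta^2}+\frac{\E G_e}{W\Delta^3}\right),\qquad\text{where }W=2^e.
\]
\end{lemma}

We prove this lemma in Appendix \ref{app:epoch}.

\begin{proposition}
\label{prop:moment}
For every epoch $e$ that begins by round $T$, we have $\E G_e^2\lesssim\beta(H+2^e)/4^e$.
\end{proposition}

\begin{proof}
Let $\gamma_e=(\E G_e^2)^{1/2}$ and $d_e=\sqrt{V(H+2^e)}/2^e$. We show by induction that $\gamma_e\leq20\lambda^2d_e$. This is clear for $e=1$. Suppose it holds for a completed epoch $e$, and write $d=d_e$ and $W=2^e$. Note that $d^2\geq V/W\geq1/T$. If $d\leq1$, Lemma \ref{lem:epoch} gives
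\begin{align*}
\gamma_{e+1}^2&=\lambda^2\int_0^12\Delta\,\P[G_{e+1}>\lambda\Delta]\,\mathrm{d}\Delta
\leq\lambda^2\left(d^2+2d^2\ln\frac1d+\frac{2V\gamma_e}{Wd}\right)\\
&\leq2\lambda^3d^2+2\lambda^2d\,\gamma_e
\leq17\lambda^4d^2+\gamma_e^2/16 .
\end{align*}
Thus $\gamma_{e+1}\leq5\lambda^2d+\gamma_e/4$, which is trivially true when $d>1$ as well. Since $d_e\leq2d_{e+1}$, we obtain $\gamma_{e+1}\leq10\lambda^2d_e\leq20\lambda^2d_{e+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
\textbf{The main case.} Consider the playing rule that plays the most recently announced leader, or the arm of the slot while the agent is an unretired holder. By optimality, $R_i$ is at most the regret of this rule. Using it does not change the agent's messages, so we may evaluate it along the equilibrium path.

Let $G_e$ and $G'_e$ refer to the two teams. Put $\Gamma_1=1$ and, for $e\geq2$,
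\[
\Gamma_e=G_{e-1}+G'_{e-1}+2\rho(2^{e-1}).
\]
Both leaders of epoch $e$ have mean at least $\mu^*-\Gamma_e$. So does the arm of a holder that is unretired in epoch $e\ge2$: its slot passed the test of epoch $e-1$, so on Good its mean is at least $L_{e-1}-2\rho(2^{e-1})$. Epoch $e$ has at most $\lambda2^e$ rounds, and every positive gap is at least $\eps$. Together with Proposition \ref{prop:moment}, this gives
\begin{equation}
\label{eq:regret}
R_i\leq\sum_e\lambda2^e\,\E\big[\Gamma_e\ind\{\Gamma_e\geq\eps\}\big],\qquad
\E\Gamma_e^2\lesssim\frac{\beta(H+2^e)}{4^e}.
\end{equation}
The sum has at most $\lambda$ terms. As $H\leq T$ and $2^e\leq2T$, the Cauchy--Schwarz inequality yields $R_i\lesssim\sqrt{\beta T}$.

Now let $\eps>0$. If $\Gamma_e<\eps$, then both leaders of epoch $e$ equal $a^*$, and every scout is aware of $a^*$ throughout that epoch. By Markov's inequality, each scout satisfies
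\[
\E\tau\leq\sum_e\lambda2^e\,\P[\Gamma_e\geq\eps]
\lesssim\sum_e\min\left\{2^e,\ \frac{\beta H}{2^e\eps^2}+\frac{\beta}{\eps^2}\right\}
\lesssim\frac{\sqrt{\beta H}}{\eps}+\frac{\beta}{\eps^2}.
\]
By (\ref{eq:h}) and $M\lesssim\beta$, we get $H\lesssim\sqrt{\beta H}/\eps+\beta/\eps^2$. Whichever of the two terms is larger, it follows that $H\lesssim\beta/\eps^2$. In (\ref{eq:regret}), a term with $2^e\leq H$ is at most $\lambda2^e(\E\Gamma_e^2)^{1/2}\lesssim\sqrt{\beta H}\lesssim\beta/\eps$. A term with $2^e>H$ is at most $\lambda2^e\,\E\Gamma_e^2/\eps\lesssim\beta/\eps$. Hence $R_i\lesssim\beta/\eps$.

\medskip
\noindent\textbf{Small populations.} Here $n<256\lambda^3$. By optimality and Lemma \ref{lem:ucb}, applied with $M=K$ and $\tau=0$, we have $R_i\lesssim\min\{\sqrt{KT},K/\eps\}$. This implies (\ref{eq:main}).

\medskip
\noindent\textbf{Large populations.} Here $r\geq n/(4\lambda K)$. By Hoeffding's inequality, with probability at least $1-\delta^2$ each of the at most $2\lambda K$ group averages is within the corresponding $\rho(s_u)$ of its mean. On this event $a^*$ is never closed. Every arm still open after step $u$, including the leader, then has gap at most $x_u=4\rho(s_u)$, where $x_u^2\lesssim\beta/2^u$. In the $2^u$ rounds following step $u$, the playing rule used in the main case has regret at most
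\[
2^ux_u\ind\{x_u\geq\eps\}\lesssim\min\{\sqrt{\beta2^u},\ \beta/\eps\}.
\]
Sum this over the at most $\lambda$ values of $u$ with $2^u\leq T$. The first round and the exceptional event add at most $2$.
\end{proof}

\section{Population Analysis - Proof of Lemma \ref{lem:epoch}}
\label{app:epoch}

The following theorem is all that we use about the behaviour of a scout. It is proved in Appendix \ref{app:single}.

\begin{theorem}
\label{thm:single}
Consider an agent with exogenous messages and an optimal playing rule. Suppose it is never aware of more than $M$ arms, and that its effective horizon satisfies $\E h\leq H$. Fix rounds $t_0+1,\dots,t_0+W\leq T$. Let $\mu^\circ$ be the largest mean in its awareness set in round $t_0+1$, and let $g=\E[\mu^*-\mu^\circ]$. Then for every $\Delta\in(0,1]$ its score satisfies
\[
\P\big[\ell(t_0+W)<\mu^\circ-\Delta\big]\lesssim M\left(\frac{H+W}{W^2\Delta^2}+\frac{g}{W\Delta^3}\right).
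\]
\end{theorem}

Fix a team, a completed epoch $e$ and $\Delta\in(0,1]$. Write
\[
W=2^e,\qquad\Psi=\frac{H+W}{W^2\Delta^2}+\frac{\E G_e}{W\Delta^3}\ \geq\ \frac1T\ \geq\ \delta .
\]
We must show that $\P[G_{e+1}>\lambda\Delta]\lesssim\beta\Psi$. We may assume $\Delta\geq2\rho(W)$, since otherwise $\Psi\geq1/(16\lambda)$.

Let $\mathcal F$ be generated by $\mu$ and all the randomness attached to this team's slots of class less than $e$ and its scouts of epochs before $e$. The leaders and levels of epochs $1,\dots,e$ are $\mathcal F$-measurable, because reports from a slot of a later class have been used only to close that slot. In particular, given $\mathcal F$, the arms of the slots of class $e$ are independent and uniform.

Let $Y_0$ be the event that some slot of class $e$ carries $a^*$. For $1\leq j\leq J$, let $Y_j=\{v_j\geq\mu^*-(j+1)\Delta\}$. On Good, a holder of $a^*$ reporting in epoch $u$ has score at least $\mu^*-2\rho(2^u)\geq L_u-2\rho(2^u)$. Its slot is therefore never closed, and $Y_0$ implies $v_0\geq\mu^*-\Delta$. Consequently, for $0\leq j\leq J$,
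\begin{equation}
\label{eq:goodanchor}
\mu_{c_j}\geq v_j\geq\mu^*-(j+1)\Delta\qquad\text{on }Y_j\cap\text{Good}.
\end{equation}

Consider a scout $i$ of committee $(e,j)$, and write $\ell_i$ for the score it reports. This score is determined by the leaders of epochs $1,\dots,e$, the menu, and the scout's own tape and coins. For an arm $a$, let $\phi_i(a)$ be the probability, given $\mathcal F$, that $\ell_i\geq\mu^*-(j+1)\Delta$ when the menu is uniform among the sets of size $2^j$ containing $a$. Call the scout \emph{alert} if $\max_a\phi_i(a)\geq1/2$. Call stage $j\geq1$ alert if at least $m/2$ of its scouts are alert, and declare stage $0$ always alert. These events are $\mathcal F$-measurable.

\begin{lemma}
\label{lem:alert}
If stage $j$ is alert, then $\P[Y_j\mid\mathcal F]\geq q_j:=1-\exp\big(-m2^j/(8K)\big)$.
\end{lemma}

\begin{proof}
For $j=0$ the probability is $1-(1-1/K)^m\geq q_0$. Let $j\geq1$, let $i$ be an alert scout, and choose $a$ with $\phi_i(a)\geq1/2$. With probability $1/2$ its coin selects a random anchor. The menu is then a uniform set of size $2^j$. It contains $a$ with probability $2^j/K$, and conditionally on this it has the law used to define $\phi_i(a)$. So the event that the coin selects a random anchor and $\ell_i\geq\mu^*-(j+1)\Delta$ has conditional probability at least $2^j/(4K)$. These events do not involve $c_{j-1}$, and are independent across the committee given $\mathcal F$. Each implies $Y_j$, and there are at least $m/2$ alert scouts.
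\end{proof}

\begin{lemma}
\label{lem:break}
For $1\leq j\leq J$, let $D_j$ be the event that stage $j-1$ is alert and stage $j$ is not. Then $\P[D_j]\lesssim\beta\Psi$.
\end{lemma}

\begin{proof}
For a scout $i$ of stage $j$, let $Q_i$ be the event that $Y_{j-1}$ occurs, the scout's coin selects the anchor $c_{j-1}$, and $\ell_i<\mu^*-(j+1)\Delta$. Given $\mathcal F$, the pair $(Y_{j-1},c_{j-1})$ is independent of the scout's tape, its private coins and the randomness used to draw its menu. Hence
\[
\P[Q_i\mid\mathcal F]=\tfrac12\,\E\big[\ind_{Y_{j-1}}\big(1-\phi_i(c_{j-1})\big)\,\big|\,\mathcal F\big].
\]
If $i$ is not alert, this is at least $\P[Y_{j-1}\mid\mathcal F]/4$. On $D_j$, at least half the committee is not alert and Lemma \ref{lem:alert} applies to stage $j-1$. Therefore
\begin{equation}
\label{eq:lower}
\frac1m\sum_i\P[Q_i]\geq\frac{q_{j-1}}{8}\,\P[D_j].
\end{equation}

Let $\mu_i^\circ$ be the best mean available to scout $i$ once it has its menu. On $Q_i\cap\text{Good}$, (\ref{eq:goodanchor}) gives $\mu_i^\circ\geq\mu^*-j\Delta$, and so $\ell_i<\mu_i^\circ-\Delta$. The scout is aware of its team's leader, so $\E[\mu^*-\mu_i^\circ]\leq\E G_e$. Theorem \ref{thm:single} with $M=2^j+2\lambda$ now gives
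\begin{equation}
\label{eq:upper}
\P[Q_i]\leq\delta^2+\P[\ell_i<\mu_i^\circ-\Delta]\lesssim2^j\Psi .
\end{equation}
Finally, $q_{j-1}=1-\exp(-x)$ with $x=m2^j/(16K)$, and $x\leq2\lambda$ by (\ref{eq:J}). Thus $q_{j-1}\geq x/(1+x)\geq m2^j/(48\lambda K)$. Combining this with (\ref{eq:lower}) and (\ref{eq:upper}) cancels the factor $2^j$ and leaves $\P[D_j]\lesssim(K/m)\Psi\lesssim\beta\Psi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:epoch}]
If stage $J$ is not alert, then some $D_j$ occurs. If it is alert, then $Y_J$ fails with conditional probability at most $1-q_J\leq\exp(-2\lambda)\leq\delta^2$. On $Y_J\cap\text{Good}$ we have $G_{e+1}\leq\mu^*-v_J\leq(J+1)\Delta\leq\lambda\Delta$. Hence
\[
\P[G_{e+1}>\lambda\Delta]\leq2\delta^2+\sum_{j=1}^J\P[D_j]\lesssim\beta\Psi.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:single}}
\label{app:single}

We may assume $W\Delta^2\geq512\lambda^2M$, since otherwise the claim is trivial. Put
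\[
\eta=\Delta/4,\qquad b=\lfloor W/\lambda\rfloor\geq W/(2\lambda),\qquad t_k=t_0+kb\quad(0\leq k\leq\lambda).
\]
The assumption implies
\begin{equation}
\label{eq:block}
4\sqrt{\lambda Mb}\leq\eta b .
\end{equation}
Let $\sigma$ be the agent's playing rule, and let $I(t)$ and $\ell(t)$ be the plays and scores it produces from the agent's tape. Let $\bar\mu(t)$ be the largest mean in the awareness set in round $t$. The deviations below draw their additional rewards from a second and a third tape. This does not change their law, because all rewards are independent given $\mu$.

\medskip
\noindent\textbf{Step 1 - An audit.} The \emph{audit} runs the routine of Lemma \ref{lem:elim} on the arms available in round $t_0+1$, using the second tape and $s_0=\lceil4\lambda/\eta^2\rceil\leq65\lambda/\Delta^2$ sweeps. It makes $w\leq65\lambda M/\Delta^2\leq W$ plays and returns a number $\theta$. If the second tape is accurate, then $|\theta-\mu^\circ|\leq\eta$, and the regret of these plays against $\mu^\circ$ is at most $17M\sqrt{\lambda s_0}\leq138\lambda M/\Delta$. An inaccurate tape adds at most $T\delta^2\leq1$ in expectation. The expected regret of the audit against $\mu^*$ is therefore at most
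\[
\kappa=\frac{140\lambda M}{\Delta}+\frac{65\lambda Mg}{\Delta^2}.
\]
Define $B_k=\{\ell(t_k)<\theta-3\eta\}$ and $p_k=\P[B_k]$. Since scores are non-decreasing, $B_{k+1}\subseteq B_k$. If the second tape is accurate and $\ell(t_0+W)<\mu^\circ-\Delta$, then $B_\lambda$ occurs. The probability in the theorem is thus at most $p_\lambda+\delta^2$.

\medskip
\noindent\textbf{Step 2 - A deviation.} Fix $k<\lambda$. Imagine first a virtual agent that is given $\theta$ for free. It follows $\sigma$, except that on $B_k$ it switches after round $t_k$ to the UCB rule of Lemma \ref{lem:ucb}, using the third tape.

The real agent can imitate the virtual one. It follows $\sigma$ up to round $t_0$, performs the audit, and then makes the virtual agent's plays with a delay of $w$ rounds. This is feasible because the messages are exogenous and can be stored, and because awareness sets only grow. The last $w$ virtual plays fall beyond the horizon. Dropping them cannot increase the regret, as each play has non-negative regret. So the deviation has regret at most that of the virtual agent plus $\kappa$.

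By optimality, the regret of $\sigma$ is no larger. The rule $\sigma$ and the virtual agent differ only on $B_k$ and only after round $t_k$. We may measure both against $\bar\mu(t)$ in place of $\mu^*$, since this subtracts the same quantity from each. Given $\mu$, the third tape is independent of $B_k$ and of the messages. Lemma \ref{lem:ucb} therefore yields
\begin{equation}
\label{eq:deviation}
\E\Big[\ind_{B_k}\sum_{t>t_k}\big(\bar\mu(t)-\mu_{I(t)}\big)\Big]\leq\E[\ind_{B_k}Z]+\kappa,
\qquad Z=10\sqrt{\lambda Mh}.
\end{equation}

\medskip
\noindent\textbf{Step 3 - A low score is costly.} Suppose that $B_{k+1}$ occurs and the first two tapes are accurate. Then $\ell(t_{k+1})<\mu^\circ-2\eta$. If $\sigma$ plays arm $a$ exactly $N_a\geq1$ times in rounds $t_k+1,\dots,t_{k+1}$, then by round $t_{k+1}$ it has seen the first $N_a$ rewards of that arm. Hence $\mu_a\leq\ell(t_{k+1})+2\rho(N_a)$. By Cauchy--Schwarz and (\ref{eq:block}),
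\[
\sum_{t=t_k+1}^{t_{k+1}}\mu_{I(t)}\leq b\,\ell(t_{k+1})+4\sum_a\sqrt{\lambda N_a}
\leq b(\mu^\circ-2\eta)+4\sqrt{\lambda Mb}\leq b(\mu^\circ-\eta).
\]
In these rounds $\bar\mu(t)\geq\mu^\circ$, and all terms of the sum in (\ref{eq:deviation}) are non-negative. The left side of (\ref{eq:deviation}) is therefore at least $\eta b\,(p_{k+1}-2\delta^2)$.

\medskip
\noindent\textbf{Step 4 - Iteration.} We have $Z\leq\eta b/2+Z^2/(2\eta b)$ and $\E Z^2\leq100\lambda MH$. Dividing (\ref{eq:deviation}) by $\eta b$ gives
\[
p_{k+1}\leq\frac{p_k}{2}+\frac{50\lambda MH}{(\eta b)^2}+\frac{\kappa}{\eta b}+2\delta^2 .
\]
Applying this for $k=0,\dots,\lambda-1$, we obtain
\[
p_\lambda\leq\delta+\frac{100\lambda MH}{(\eta b)^2}+\frac{2\kappa}{\eta b}+4\delta^2 .
\]
The theorem follows, because $\eta b\geq W\Delta/(8\lambda)$ and $\delta\leq1/T\leq M/(W\Delta^2)$. \qed

\section{Proof of Proposition \ref{prop:fixed}}

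Give every arm of $S$ mean $1/2$. Give one uniformly random arm outside $S$ mean $1$, and all remaining arms mean $0$. It suffices to show that in equilibrium nobody ever plays outside $S$.

Suppose otherwise, and let $t$ be the first round in which some agent $i$ does so with positive probability. Almost surely all earlier rewards came from $S$, so the arm $a$ that agent $i$ chooses in round $t$ is independent of $a^*$. Consider the following deviation. Whenever $a\notin S$, the agent plays an arm of $S$ instead, and then continues its strategy, including its messages, as if it had played $a$ and received $0$.

If $a\neq a^*$, the true reward would have been $0$. All later play is then unchanged, and the agent gains $1/2$. If $a=a^*$, which has conditional probability at most $2/K$, it loses at most $T$. Since $K\geq8T\ge 8$, its conditional expected gain is at least
\[
\frac12\left(1-\frac2K\right)-\frac{2T}{K}\geq\frac38-\frac14>0 .
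\]
This contradicts the equilibrium property. \qed

\section{Useful Bounds}
\label{app:bounds}

These facts are standard. We include proofs in the forms that we use.

\begin{lemma}
\label{lem:hoeffding}
Given $\mu$, the probability that some tape among at most $n$ tapes is inaccurate is at most $\delta^2$.
\end{lemma}

\begin{proof}
Hoeffding's inequality and a union bound give $2nKT\exp(-8\lambda)\leq2^\lambda\exp(-8\lambda)\leq\delta^2$.
\end{proof}

The UCB rule \cite{ACF,KNS} plays an available arm that it has not yet tried, if there is one. Otherwise it plays an available arm maximizing its empirical mean plus $\rho(N)$, where $N$ is the number of times the rule has played that arm.

\begin{lemma}
\label{lem:ucb}
Fix $\mu$ and a non-decreasing sequence of awareness sets of size at most $M$, and let $h$ be given by (\ref{eq:h}). Started in any round with a fresh tape, UCB has expected regret at most $10\sqrt{\lambda Mh}$ against the best arm available in each round.
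\end{lemma}

\begin{proof}
Suppose the tape is accurate. If an arm is played after $N\geq1$ earlier plays, its mean is within $2\rho(N)$ of the best available mean. Once $a^*$ is available, an arm $a\neq a^*$ is therefore played only while $N\leq16\lambda/\eps^2$. So the numbers $N_a$ of plays of the arms $a\neq a^*$ sum to at most $h$. Arm $a$ contributes regret at most $1+\sum_{s<N_a}2\rho(s)\leq9\sqrt{\lambda N_a}$ when $N_a\ge1$, and $a^*$ contributes none. By Cauchy--Schwarz the total is at most $9\sqrt{\lambda Mh}$. An inaccurate tape adds at most $T\delta^2\leq1$ in expectation.
\end{proof}

Successive elimination \cite{EMM} starts with a set of active arms. In sweep $s$ it plays each active arm once, and then discards those whose empirical mean is more than $2\rho(s)$ below the highest among them.

\begin{lemma}
\label{lem:elim}
Run $s_0\leq T$ sweeps on at most $M$ arms whose largest mean is $\mu^\circ$, and let $\theta$ be the highest empirical mean among the active arms at the end. If the tape is accurate, then $|\theta-\mu^\circ|\leq\rho(s_0)$, and the regret against $\mu^\circ$ is at most $17M\sqrt{\lambda s_0}$.
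\end{lemma}

\begin{proof}
An arm of mean $\mu^\circ$ is never discarded, which gives the bound on $\theta$. An arm that survives sweep $s$ has mean at least $\mu^\circ-4\rho(s)$. The regret is thus at most $M\big(1+\sum_{s<s_0}4\rho(s)\big)\leq17M\sqrt{\lambda s_0}$.
\end{proof}

\end{document}
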